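# THE LIMIT OF ADAPTIVE SCHEDULING FOR PAIRWISE-FEEDBACK OCCUPATION POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The repeated-win sampler turns Bradley–Terry comparisons into one Markov chain per prompt and returns each chain's occupation frequencies as a policy. Its existing scheduler learns the square-root allocation of an oracle that knows each prompt's difficulty $d_x$. Matching that oracle's leading constant was left open. We ask how small the constant can be when only the scheduler is changed.

The answer is the square-root formula with $d_x$ replaced by the value $d_x^*$ of a Brownian stopping problem. We prove that this is a local asymptotic minimax lower bound for all schedulers, including those that halt at data-dependent times. On bounded instances with a large budget per prompt, an anytime scheduler that does not know the utilities comes within a factor $1+\varepsilon$ of it. This holds for any number of prompts when the budget is imposed in expectation, and at deterministic horizons when prompts are sufficiently numerous.

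We show that $d_x^*<d_x$ for every prompt, and we determine $d_x^*$ up to universal constant factors. With two responses, $d_x^*\asymp d_x^{1/3}e_x^{2/3}$, where $e_x$ is the Cramér–Rao coefficient. The oracle's constant can exceed the optimal one by an arbitrarily large factor, even with two comparisons per update.

## 1 INTRODUCTION

A KL-regularized response policy can be built directly from pairwise comparisons. Anonymous (2027) does this with the Repeated-Win Pairwise Sampler (RWPS), whose occupation policy has expected objective gap asymptotic to $\widetilde\tau d_x/n$ after $n$ updates at temperature $\widetilde\tau$. With deployment weights $f_x$ and $T$ updates in total, the best fixed allocation has gap asymptotic to $\Gamma^{\rm or}/T$, where

$$\Gamma^{\rm or}:=\widetilde\tau\Big(\sum_x\sqrt{f_xd_x}\Big)^2 .$$

That paper's scheduler, CTM, converges to this allocation and has expected gap $O(T^{-1/2})$. The paper asks for the oracle's expected rate and constant, and for guarantees at data-dependent stopping times.

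The oracle's constant is not the limit. The occupation policy records only the states visited, whereas the scheduler also sees every proposal and comparison. The occupation error therefore has two asymptotically independent parts. One is the error of an efficient estimator, which the scheduler cannot see. The other is an observable residual, which behaves like a Brownian motion in $K_x-1$ dimensions when there are $K_x$ responses. A scheduler can leave a prompt when its residual is small and spend the saved updates elsewhere.

We determine how much this can gain, and prove that no scheduler gains more in the local minimax sense. The sampler and the returned policy are those of Anonymous (2027) throughout.

### 1.1 Contributions

- **A lower bound for every scheduler.** We define a stopping difficulty $d_x^*$ and show that $\Gamma^*:=\widetilde\tau(\sum_x\sqrt{f_xd_x^*})^2$ is a local asymptotic minimax lower bound on the leading constant (Theorem 4.2).
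- **A matching anytime scheduler.** On bounded instances with large per-prompt budgets, our scheduler attains $(1+\varepsilon)\Gamma^*$. It does so at its own stopping times for any number of prompts, and at deterministic horizons for sufficiently many prompts (Theorem 4.3). CTM's constant is at least $\Gamma^{\rm or}$, which is strictly larger than $\Gamma^*$.
- **The size of the gain.** Let $d'$ and $d''$ be what remains of $d$ after subtracting the largest one and two eigenvalues of the residual's covariance. Theorem 3.2 shows, with universal constants, that
$$d^*\asymp \frac{d^{1/3}(d')^{2/3}}{(1+\log(d'/d''))^2}.$$
The first residual direction can give a polynomial gain and the second a squared logarithm. All further directions together give at most a constant factor.

### 1.2 Related work

**Adaptive allocation.** Learning an oracle's fixed allocation is the standard goal for estimating several means (Antos et al., 2010), distributions (Shekhar et al., 2019) and Markov chains (Talebi & Maillard, 2019). Heard & Turcotte (2013) divide effort among samplers and note that the induced stopping rules can bias the output. We use that dependence deliberately, and it changes the first-order constant.

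**Efficiency of adaptive designs.** The closest lower bound is that of Armstrong (2022). For treatment effects, with the estimator free to be efficient, no adaptive design improves on the best static one. Our setting differs because the output is a prescribed, inefficient statistic. The idea that design can substitute for adjusting an estimator is familiar from rerandomization (Morgan & Rubin, 2012). A scheduler, however, cannot redraw or discard data. Our lower bound uses the Gaussian limit-experiment method, developed for adaptive designs by Hirano & Porter (2023), among others.

**Optimal stopping.** Stopping a sample mean at a favorable moment goes back to Chow & Robbins (1965), and planar Brownian avoidance of shrinking sets to Spitzer (1958). Pricing a shared budget to decouple many arms follows Whittle (1988). We know of no earlier treatment of the stopping problem (3) or of its role in allocation.

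## 2 PROBLEM FORMULATION

**Prompts and sampler.** There are $M$ prompts. Prompt $x$ has responses $[K_x]$ with $K_x\ge2$, a known weight $f_x>0$ with $\sum_xf_x=1$, and a known full-support reference policy $q_x$. Its unknown utility $r_x$ is normalized by $r_x(K_x)=0$. A fresh comparison prefers $u$ to $s$ with probability $p_x(u,s)=1/(1+\exp(r_x(s)-r_x(u)))$.

Fix an integer $m\ge1$ and put $\widetilde\tau=1/m$. An RWPS update at response $s$ draws $u\sim q_x$. If $u\ne s$, it makes $m$ comparisons and moves to $u$ when $u$ wins them all. The initial response $C_x^{(0)}$ is fixed arbitrarily. The occupation policy $\widehat\pi_{x,n}$ is the empirical law of $C_x^{(1)},\dots,C_x^{(n)}$, and is the point mass at $C_x^{(0)}$ if $n=0$.

**Policy objective.** We use two facts from Anonymous (2027, Propositions 2.1 and 3.1). The kernel $P_x$ is reversible, irreducible and aperiodic, with stationary law $\pi_x^*\propto q_x\exp(mr_x)$. The KL-regularized objective gap after $T$ rounds is

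$$\mathrm{Gap}_T=\widetilde\tau\sum_xf_x\,\mathrm{KL}(\widehat\pi_{x,N_x(T)}\|\pi_x^*),$$

where $N_x(T)$ counts the updates given to $x$. The difficulty $d_x$ is $\frac12\sum_{j\ge2}(1+\lambda_{x,j})/(1-\lambda_{x,j})$, summed over the nontrivial eigenvalues of $P_x$.

**Schedulers.** In each round a scheduler halts or chooses one prompt to update. It may use all earlier proposals and outcomes, and independent randomness. Equivalently, each prompt has an independent infinite record of updates, and the scheduler chooses which record to read next.

## 3 SINGLE-PROMPT STOPPING DIFFICULTY

Fix a prompt, drop its subscript, and write $\pi=\pi^*$ and $k=K-1$. In vector expressions, a distribution stands for its first $k$ probabilities. Let $b(s)\in\mathbb R^k$ represent the point mass at $s$. Set $F=\mathrm{Cov}_\pi(b)$ and $H=(2F)^{-1/2}$. Then $|H(\mu-\pi)|^2=\frac12\chi^2(\mu\|\pi)$ and $\partial\pi/\partial r=mF$.

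**The residual.** If update $i$ starts at $s$, proposes $u$, and sees $Y$ wins for $u$, its score is $\psi_i=(Y-mp(u,s))(b(u)-b(s))$. A self-proposal has score zero. The stationary Fisher information is

$$\mathcal I=m\sum_{s,u}\pi(s)q(u)p(u,s)p(s,u)\,(b(u)-b(s))(b(u)-b(s))^\top\succ0 .$$

Let $h=\sum_{j\ge0}P^j(b-\pi)$, so that $h-Ph=b-\pi$. Define

$$\xi_i=H\big(h(C^{(i)})-Ph(C^{(i-1)})\big),\qquad G=mHF\mathcal I^{-1},\qquad \zeta_i=\xi_i-G\psi_i. \tag{1}$$

The *Cramér–Rao coefficient* and the *residual covariance* are

$$e:=\operatorname{tr}(G\mathcal IG^\top)=\tfrac{m^2}{2}\operatorname{tr}(F\mathcal I^{-1}),\qquad A:=\mathbb E_\pi[\zeta_1\zeta_1^\top]. \tag{2}$$

All these quantities are smooth in $(q,r)$.

**Proposition 3.1** (Splitting the difficulty)**.** *For every prompt, $\mathbb E_\pi[\zeta_1\psi_1^\top]=0$, $A\succ0$, and $d=e+\operatorname{tr}A$.*

Appendix A gives the proof.

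**The stopping problem.** Let $Z$ be a Brownian motion from zero with covariance $A$. Define the loss and the *stopping difficulty* by

$$\ell(t):=\frac et+\frac{|Z_t|^2}{t^2},\qquad d^*:=\inf_\sigma\ \mathbb E[\sigma]\;\mathbb E[\ell(\sigma)]. \tag{3}$$

The infimum is over stopping times $0<\sigma<\infty$ of any filtration in which $Z$ is Brownian. A deterministic time gives the value $d$. Brownian scaling multiplies $\sigma$ by any chosen constant and divides $\ell(\sigma)$ by it. Hence, for every price $\gamma>0$,

$$\inf_\sigma\mathbb E[\ell(\sigma)+\gamma\sigma]=2\sqrt{\gamma d^*}. \tag{4}$$

Let $a_1\ge\dots\ge a_k$ be the eigenvalues of $A$, with $a_j=0$ for $j>k$. Put $d'=d-a_1$ and $d''=d-a_1-a_2$. The value $d^*$ is monotone and homogeneous in $(e,a_1,\dots,a_k)$, so it is continuous in $(q,r)$.

**Theorem 3.2** (Size of the stopping difficulty)**.** *There are universal constants $c,C>0$ such that, for every prompt and every $m$:*

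*(i) $e\le d^*<d$.*

*(ii) $c\,\Phi\le d^*\le C\,\Phi$, where $\Phi:=d^{1/3}(d')^{2/3}/(1+\log(d'/d''))^2$.*

*(iii) $d^*\ge d\,\big(1-C(a_1/d)^{1/6}\big)$.*

Since $d''\ge e$, part (ii) implies $d^*\gtrsim d^{1/3}e^{2/3}$ for every prompt. Part (iii) says that little can be gained when no residual direction carries much of $d$.

To see where the cube root comes from, take $K=2$. Stop at the first zero of $Z$ after time 1, or at time $L$ if that comes first. Then $\mathbb E\sigma\asymp\sqrt L$ and $\mathbb E\ell(\sigma)\lesssim e+a_1L^{-3/2}$, which suggests $L=(d/e)^{2/3}$. The logarithm in (ii) comes from planar recurrence, and transience in three dimensions prevents further gains. Appendix B gives the proof.

## 4 OPTIMAL ALLOCATION ACROSS PROMPTS

### 4.1 Lower bounds

**Proposition 4.1** (Convergent allocations)**.** *If $N_x(T)/T$ converges in probability to a positive constant for every $x$, then $\liminf_T T\,\mathbb E[\mathrm{Gap}_T]\ge\Gamma^{\rm or}$.*

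CTM satisfies the hypothesis by Lemma 4.3 of Anonymous (2027). The next bound needs no such hypothesis.

**Theorem 4.2** (Lower bound for all schedulers)**.** *Fix $m$, the weights and the reference policies. Let $\mathcal U$ be any neighborhood of a utility collection $r^0$. For each $T$, take a scheduler whose expected number of rounds is at most $T$ under every $r\in\mathcal U$, and let $\mathrm{Gap}$ be its gap on halting. Then*

$$\liminf_{T\to\infty}\ T\sup_{r\in\mathcal U}\mathbb E_r[\mathrm{Gap}]\ \ge\ \Gamma^*(r^0)=\widetilde\tau\Big(\sum_x\sqrt{f_xd_x^*(r_x^0)}\Big)^2 .$$

The schedulers may depend on $T$, $r^0$ and $\mathcal U$. Appendix C.1 proves both results.

### 4.2 Scheduling with unknown utilities

**Estimating the residual.** Let $L_n(r)$ be the likelihood of a prompt's first $n$ updates. Define

$$\widehat r_n=\arg\max_r\{\log L_n(r)-|r|^2/2\},\qquad \widehat Z_n=nH(\widehat r_n)\big(\widehat\pi_n-\pi^*(\widehat r_n)\big). \tag{5}$$

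**A stopping test.** Fix $\rho>1$ and an integer $D\ge1$. Put $t_j=\rho^j$ for $|j|\le D$. Given $(e,A,\gamma)$, set $\bar v_D=\infty$ and define, backward in $j$,

$$g_j(z)=\frac e{t_j}+\frac{|z|^2}{t_j^2}+\gamma t_j,\qquad v_j=\min(g_j,\bar v_j),\qquad \bar v_{j-1}(z)=\mathbb E\,v_j(z+Z_{t_j-t_{j-1}}). \tag{6}$$

Here $g_j$ is the cost of stopping and $\bar v_j$ is the cost of continuing optimally.

**Algorithm 1** Residual stopping

For epochs $i=D,D+1,\dots$, visit the prompts in a fixed order. At prompt $x$, for $j=-D,\dots,D$:

1. Set $n=\lceil\rho^{i+j}\rceil$. Run RWPS on $x$ until it has at least $n$ updates.
2. Compute (5) from its first $n$ updates.
3. Evaluate (6) with parameters $(e(\widehat r_n),A(\widehat r_n),1/(Mf_x))$ at $z=\rho^{-i/2}\widehat Z_n$. If $g_j(z)\le\bar v_j(z)$, move to the next prompt.

On interruption, return the occupation policies of all updates performed.

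The fitted utilities affect only the schedule, and the algorithm needs no horizon.

### 4.3 Guarantees

Call an instance *$R$-bounded* if $K_x\le R$, $q_x(s)\ge1/R$, $|r_x(s)|\le R$ and $1/R\le Mf_x\le R$ for all $x,s$. Let $T_i$ be the round at which epoch $i$ ends.

**Theorem 4.3** (Attaining the lower bound)**.** *For every $m$, $R$ and $\varepsilon>0$ there are $\rho\in(1,1+\varepsilon)$, $D$, $i_0$ and $M_0$ such that Algorithm 1 satisfies the following on every $R$-bounded instance, from any initial responses.*

*(i) For all $M\ge1$ and $i\ge i_0$, $\ \mathbb E[T_i]\,\mathbb E[\mathrm{Gap}_{T_i}]\le(1+\varepsilon)\Gamma^*$.*

*(ii) For all $M\ge M_0$ and deterministic $T\ge M_0M$, $\ T\,\mathbb E[\mathrm{Gap}_T]\le(1+\varepsilon)\Gamma^*$.*

*Proof sketch.* Each prompt asymptotically solves (4), at a price per update that falls from one epoch to the next. Optimal stopping times increase as the price falls, so earlier epochs do not overshoot later ones. With many prompts the epoch lengths concentrate, and at any round only one prompt is between stopping points. Appendix C.2 gives the details. □

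The proof also shows that $\rho^{-i}\mathbb ET_i$ converges uniformly to a positive continuous function of $r$. Halt at the last epoch with $\sup_{\mathcal U}\mathbb E_rT_i\le T$. As $T$ grows and then $\mathcal U$ shrinks, this loses at most a factor $\rho+o(1)$. So **the constant in Theorem 4.2 is exact for every $M$**.

By compactness, $d^*/d$ is bounded away from 1 on $R$-bounded prompts. For small $\varepsilon$, part (ii) therefore improves on $\Gamma^{\rm or}$ on every instance it covers.

## 5 EXAMPLES

With $M$ equally weighted copies of one prompt, $\Gamma^{\rm or}/\Gamma^*=d/d^*$.

**Tied responses.** Let $r=0$, with any $q$. Every nontrivial eigenvalue of $P$ is $1-2^{-m}$, and $\mathcal I=mF/2$. Thus $G\mathcal IG^\top=m\,\mathrm{Id}$, $e=mk$, and $a_j=2^m-\frac12-m$ for $j\le k$. Theorem 3.2 gives the following orders, with universal constants.

| Responses | Oracle difficulty $d$ | Stopping difficulty $d^*$ |
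|---|---|---|
| $K=2$ | $2^m$ | $m^{2/3}\,2^{m/3}$ |
| $K=3$ | $2^m$ | $2^m/m^2$ |
| $K\ge4$ | $K2^m$ | $K2^m$ |

With four or more tied responses, no scheduler removes the exponential cost of repeated wins, although $e$ is only linear in $m$.

**A strong response that is rarely proposed.** The experiments of Anonymous (2027) use $m=2$ and give strong responses little reference mass. Take $K=m=2$, $q(1)=\eta\le\frac12$ and $r(1)=\frac12\log\frac{1-\eta}\eta$. Then $\pi$ is uniform, and $p=p(1,2)\ge\frac12$ satisfies $1-p\asymp\sqrt\eta$. We obtain

$$d=\frac{1-\eta p^2}{2\eta p^2}\asymp\eta^{-1},\qquad e=\frac1{2p(1-p)}\asymp\eta^{-1/2},\qquad d^*\asymp\eta^{-2/3}.$$

The oracle's constant exceeds the optimal one by a factor of order $\eta^{-1/3}$.

## 6 CONCLUSION

For RWPS occupation policies under an expected budget, the locally minimax leading constant is the square-root formula in $d_x^*$. It is strictly below the oracle's, and an anytime scheduler approaches it at deterministic horizons on bounded instances with many prompts.

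For few prompts and a deterministic horizon, the lower bound holds but we do not show that it is attained. The thresholds $i_0$ and $M_0$ are not explicit, and we make no claim that (6) is cheap to compute for large $K$. The lower bound is specific to occupation policies. The gap between $d_x^*$ and $e_x$ is the cost of that output which remains after optimal scheduling.

## A PROOFS FOR THE LOCAL CHAIN

### A.1 Splitting the difficulty

*Proof of Proposition 3.1.* The score has conditional mean zero, and $\nabla_rP(s,u)=\mathbb E[\mathbf 1\{C^{(1)}=u\}\psi_1\mid C^{(0)}=s]$. Differentiating $\pi P=\pi$ gives

$$\mathbb E_\pi[h(C^{(1)})\psi_1^\top]=\sum_{s,u}\pi(s)h(u)\nabla P(s,u)^\top=\sum_s(h-Ph)(s)\nabla\pi(s)^\top=mF .$$

So $\mathbb E_\pi[\xi_1\psi_1^\top]=mHF=G\mathcal I$, which proves orthogonality and $\mathbb E_\pi|\xi_1|^2=e+\operatorname{tr}A$.

The coordinates of $\sqrt2H(b-\pi)$ form an orthonormal basis of the mean-zero functions in $L^2(\pi)$. After a rotation they are eigenfunctions of $P$. The coordinate of $\xi_1$ with eigenvalue $\lambda_j$ then has variance $\frac12(1-\lambda_j^2)/(1-\lambda_j)^2$. Summing gives $\mathbb E_\pi|\xi_1|^2=d$.

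A self-proposal at $s$ has positive probability and gives $\zeta_1=H(b(s)-\pi)$. These vectors span $\mathbb R^k$, so $A\succ0$. □

### A.2 Brownian limits

We use two standard results.

- *Martingale invariance principle* (Ethier & Kurtz, 1986, Theorem 7.1.4). Suppose vector martingales start at zero and have jumps bounded by constants tending to zero. If their predictable covariations at each time $t$ converge in probability to $t\Sigma$, they converge weakly to Brownian motion with covariance $\Sigma$.
- *Convexity lemma* (Hjort & Pollard, 1993). Suppose random concave functions equal $\theta^\top U_n-\frac12\theta^\top\mathcal I\theta+o_p(1)$ at each $\theta$, with $U_n$ tight and $\mathcal I\succ0$. Then their maximizers equal $\mathcal I^{-1}U_n+o_p(1)$.

Put $\mathsf S_n=\sum_{i\le n}\psi_i$ and $\mathsf Z_n=nH(\widehat\pi_n-\pi)-G\mathsf S_n$.

**Lemma A.1.** *Take scales $\nu\to\infty$ and a sequence of prompts with fixed $K$ and arbitrary initial responses, whose parameters $(q,r)$ converge to those of a limiting prompt. Let $S,Z$ be independent Brownian motions with the limiting covariances $\mathcal I,A$.*

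*(a) The process $\nu^{-1/2}(\mathsf S_{\lfloor\nu t\rfloor},\mathsf Z_{\lfloor\nu t\rfloor})$ converges weakly to $(S_t,Z_t)$.*

*(b) For fixed $t$, uniformly in $n\le t\nu$ and in $\theta$,*
$$\log\frac{L_n(r+\theta/\sqrt\nu)}{L_n(r)}=\frac{\theta^\top\mathsf S_n}{\sqrt\nu}-\frac n{2\nu}\theta^\top\mathcal I\theta+|\theta|^2o_p(1)+O(|\theta|^3\nu^{-1/2}).$$

*(c) If $n/\nu\to t>0$, then $\widehat r_n-r$ and $(\widehat Z_n-\mathsf Z_n)/\sqrt\nu$ tend to zero in probability. Jointly with (a), $\nu\,\mathrm{KL}(\widehat\pi_n\|\pi)\Rightarrow|GS_t+Z_t|^2/t^2$.*

*(d) For $n_0\ge1$, $\mathbb E\sup_{n\ge n_0}\mathrm{KL}(\widehat\pi_n\|\pi)^2\le C/n_0^2$, with $C$ uniform on compact parameter sets.*

*Proof.* Telescoping gives

$$nH(\widehat\pi_n-\pi)=\sum_{i\le n}\xi_i+H\big(Ph(C^{(0)})-Ph(C^{(n)})\big).$$

This is a martingale with bounded increments plus a bounded term. The Burkholder and Doob inequalities give $\mathbb E\max_{n\le N}|nH(\widehat\pi_n-\pi)|^4\le CN^2$. Summing over dyadic blocks and using $\mathrm{KL}\le\chi^2$ proves (d).

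The same bound shows that visit counts equal $n\pi+o_p(\nu)$ uniformly in $n\le t\nu$. The conditional covariance of $(\psi_i,\zeta_i)$ depends only on $C^{(i-1)}$. The invariance principle and Proposition 3.1 now give (a).

The negative Hessian of $\log L_n$ is a sum of bounded terms. Their conditional means depend only on the current state and have stationary average $\mathcal I$. By Doob's inequality the sum is $n\mathcal I+o_p(\nu)$ uniformly. Third derivatives are $O(n)$ everywhere, which proves (b).

The log-likelihood is concave, and the penalty in (5) changes by $o(1)$ at this scale. The convexity lemma gives $n(\widehat r_n-r)=\mathcal I^{-1}\mathsf S_n+o_p(\sqrt n)$. Hence $nH(\pi^*(\widehat r_n)-\pi)=G\mathsf S_n+o_p(\sqrt n)$. Continuity of $H$ and the quadratic expansion of KL give (c). □

## B PROOF OF THEOREM 3.2

In this appendix, $c,C$ denote positive universal constants. Diagonalize $Z^j=\sqrt{a_j}W^j$, adding independent coordinates so that the standard Brownian motion $W$ has at least three. By time inversion, $B_u=uW_{1/u}$ is a standard Brownian motion, and

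$$\ell(1/u)=eu+Q(B_u),\qquad Q(y):=\sum_ja_jy_j^2 .$$

Write $\kappa=d'/d''$, $\Lambda=1+\log\kappa$ and $V=d^{1/6}(d')^{1/3}$. By (4), part (ii) says that $\inf_\sigma\mathbb E[\ell(\sigma)+\sigma]\asymp V/\Lambda$.

### B.1 Transience, and parts (i) and (iii)

**Lemma B.1.** *For every $y$ and all $U,\eta>0$,*
$$\mathbb P\Big(\inf_{u\ge U}[eu+Q(y+B_u)]<\eta Ud''\Big)\le7\sqrt\eta .$$

*Proof.* By scaling take $U=1$. We may assume $\eta<\frac12$, and also $e<d''/2$, since otherwise the event is empty. Put $\tilde a_j=\min(a_j,a_3)$ and $s=\sum_j\tilde a_j>d''/2$. The vector $3\tilde a/s$ has entries in $[0,1]$ summing to 3. It is therefore a weighted average of indicators of three-element sets $\mathcal T$. Consequently

$$\inf_{u\ge1}Q(y+B_u)\ge\frac s3\operatorname{avg}_{\mathcal T}X_{\mathcal T},\qquad X_{\mathcal T}:=\inf_{u\ge1}|(y+B_u)_{\mathcal T}|^2 .$$

Three-dimensional Brownian motion from $z$ hits the centered ball of radius $\epsilon$ with probability at most $\epsilon/|z|$. Also $\mathbb E|(y+B_1)_{\mathcal T}|^{-1}$ is largest at $y=0$, where it is less than 1. Thus $\mathbb P(X_{\mathcal T}\le\epsilon^2)\le\epsilon$.

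On the event in the lemma, the average is below $6\eta$, so triples of total weight at least $\frac12$ have $X_{\mathcal T}\le12\eta$. Markov's inequality bounds the probability by $2\sqrt{12\eta}\le7\sqrt\eta$. □

*Proof of (i).* Cauchy–Schwarz gives $\mathbb E\sigma\,\mathbb E[e/\sigma]\ge e$. Next,

$$\mathbb E[\ell(1+\eta)\mid Z_1]=\frac e{1+\eta}+\frac{|Z_1|^2+\eta\operatorname{tr}A}{(1+\eta)^2}.$$

So the time $\sigma=1+\eta\mathbf 1\{|Z_1|^2>\operatorname{tr}A\}$ satisfies

$$\mathbb E[\ell(\sigma)+d\sigma]=2d-2\eta\,\mathbb E(|Z_1|^2-\operatorname{tr}A)^++O(\eta^2).$$

This is below $2d$ for small $\eta$, and (4) with $\gamma=d$ gives $d^*<d$. □

*Proof of (iii).* Normalize $d=1$. We may assume $a_1\le\frac14$, so $d''\ge\frac12$. Write $\ell(1/u)=u+X_u$. Then $X$ is a martingale with $\mathbb EX_u^2=2u^2\sum_ja_j^2\le2u^2a_1$. Since $u+1/u\ge2$,

$$\inf_t[\ell(t)+t]\ge2-\sup_{u\le U}|X_u|-2\cdot\mathbf 1\Big\{\inf_{u\ge U}\ell(1/u)<2\Big\}.$$

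Doob's inequality and Lemma B.1 give $2\sqrt{d^*}\ge2-CU\sqrt{a_1}-CU^{-1/2}$. Take $U=a_1^{-1/3}$. □

### B.2 The lower bound in (ii)

**Step 1: Paths with no early chance to stop cheaply.** Put $\eta_0=28^{-2}$ and

$$\mathcal E(t_1)=\Big\{|W^1_{t_1}|\ge\sqrt{t_1},\ \text{ and }\ \ell(t)\ge\frac{\eta_0d'}{2t_1}\text{ for all }t\le t_1\Big\}.$$

We claim that $\mathbb P(\mathcal E(t_1))\ge c/\Lambda$. By scaling take $t_1=1$, so the event concerns $B_u$ for $u\ge1$. Note that $\mathbb P(|B_1^1|\ge1)>0.3$. If $\kappa\le2$, Lemma B.1 shows that the second condition fails with probability at most $\frac14$, and the claim follows.

If $\kappa>2$, then $a_2>d'/2$. Put $Y=(B^1,B^2)$. Whenever $|Y_u|\ge\frac12$ we have $\ell(1/u)\ge d'/8$. Let $\vartheta$ be the first $u\ge1$ with $|Y_u|\ge4\sqrt\kappa$. Since $\log|y|$ is harmonic, given $|B_1^1|\ge1$, the radius stays above $\frac12$ until $\vartheta$ with probability at least $\log2/\log(8\sqrt\kappa)$.

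Apply the strong Markov property at $\vartheta$. By Doob's inequality, $Y$ moves a distance $3\sqrt\kappa$ within time $\kappa$ with probability at most $\frac29$. Otherwise it stays outside radius $\frac12$ until $\vartheta+\kappa$. By Lemma B.1 with $U=\kappa$, the loss after $\vartheta+\kappa$ falls below $\eta_0d'$ with probability at most $\frac14$. With probability at least $\frac12$ neither happens, proving the claim.

**Step 2: The cost of continuing.** Let $v=\mathbb E[\ell(\sigma)+\sigma]<\infty$. On $\mathcal E(\sqrt{d'})$, every time $t$ has $\ell(t)+t\ge c\sqrt{d'}$. Hence

$$v\ge c\sqrt{d'}/\Lambda. \tag{7}$$

Wald's identity gives $\mathbb E(W^1_\sigma)^2=\mathbb E\sigma$, and the AM–GM inequality gives

$$\frac{a_1w^2}{t^2}+\frac t3+\frac t3+\frac{w^2}3\ge a_1^{1/4}|w| .$$

Therefore $v\ge a_1^{1/4}\mathbb E|W^1_\sigma|$. The martingale $W^1_{t\wedge\sigma}$ is bounded in $L^2$, and $\mathcal E(t_1)$ is known at time $t_1$. Conditional Jensen's inequality and the definition of $\mathcal E(t_1)$ give

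$$v\ge a_1^{1/4}\sqrt{t_1}\;\mathbb P(\mathcal E(t_1),\,\sigma>t_1),\qquad v\ge\frac{\eta_0d'}{2t_1}\,\mathbb P(\mathcal E(t_1),\,\sigma\le t_1).$$

Choose $t_1=(d')^{2/3}a_1^{-1/6}$ and add these to get $v\ge c\,a_1^{1/6}(d')^{1/3}/\Lambda$. Since $d\le2\max(a_1,d')$, this and (7) give $v\ge cV/\Lambda$. □

### B.3 The upper bound in (ii)

**Step 1: The rule.** Now put $t_1=(d')^{2/3}d^{-1/6}$ and $t_2=\sqrt d$. Then $t_1\le V=d'/t_1=\sqrt{t_1t_2}$. Define

$$Y_u=ut_1^{-1/2}(W^1,W^2)_{t_1/u},\qquad u_j=\exp(2^j-1),\qquad E_j=\{0\}\times[-2^{-j},2^{-j}].$$

The process $Y$ is a planar Brownian motion. Let $n\ge0$ be maximal with $u_n\le\sqrt\kappa$, so that $2^n\ge\Lambda/4$.

As $t$ increases to $t_1$, the variable $u=t_1/t$ passes through the blocks $[u_j,u_{j+1}]$ for $j=n-1,\dots,0$. Stop the first time that $Y_u\in E_j$ in block $j$. If this never happens, stop at the first zero of $W^1$ after $t_1$, or at $t_2$ if that comes first.

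The rule uses only $W^1,W^2$, so

$$\mathbb E[\ell(\sigma)+\sigma]\le\mathbb E\frac{d''}\sigma+\mathbb E\Psi,\qquad \Psi:=\frac{d\,(W^1_\sigma)^2+d'(W^2_\sigma)^2}{\sigma^2}+\sigma .$$

Since $\sigma\ge t_1/\sqrt\kappa$, the first term is at most $V/\sqrt\kappa\le CV/\Lambda$.

**Step 2: Survival probabilities.** Let $\mathcal A_{j,l}$ be the event that $Y$ misses $E_i$ during block $i$ for all $j\le i<l$. We claim that, for $j<n$,

$$\mathbb P(\mathcal A_{j,n}\mid Y_{u_j})\le C2^{-n}\big(1+j+\log^+|Y_{u_j}|\big). \tag{8}$$

Let $\phi_l(y)=\log|z+\sqrt{z^2-1}|$, where $z=2^l(y_2+\mathrm iy_1)$ and the root is chosen to make $\phi_l\ge0$. This function is continuous, vanishes on $E_l$, and is harmonic elsewhere. It satisfies $0\le\phi_l(y)-\log^+(2^l|y|)\le1$, so $\phi_{l+1}\le\phi_l+2$.

Conditionally on $Y_{u_j}$, put $\mu_l=\mathbb E[\phi_l(Y_{u_l});\mathcal A_{j,l}]$ and $p_l=\mathbb P(\mathcal A_{j,l})$. Optional stopping in block $l$ gives $\mathbb E[\phi_l(Y_{u_{l+1}});\mathcal A_{j,l+1}]=\mu_l$. Hence $\mu_{l+1}\le\mu_l+2p_{l+1}$.

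Outside the disc of radius $u_{l+1}^{1/4}$ we have $\phi_l\ge2^l/4$. Since $u_{l+1}\ge2u_j$, the Gaussian density bound puts $Y_{u_{l+1}}$ in this disc with probability at most $u_{l+1}^{-1/2}\le2^{-l}$. Therefore

$$p_{l+1}\le2^{2-l}(1+\mu_l),\qquad 1+\mu_{l+1}\le(1+2^{3-l})(1+\mu_l).$$

The product $\prod_l(1+2^{3-l})$ converges, and $\mu_j=\phi_j(Y_{u_j})$. This proves (8). Averaging gives $\mathbb P(\mathcal A_{j,n})\le C2^{j-n}$, which also holds trivially for $j=n$.

**Step 3: The cost.** Stopping in block $j$ requires $\mathcal A_{j+1,n}$ and gives $\Psi\le V4^{-j}+t_1/u_j\le CV4^{-j}$. All blocks together contribute at most $CV\sum_j4^{-j}2^{j-n}\le CV2^{-n}$.

On $\mathcal A_{0,n}$, condition on the past at time $t_1$, when $(W^1,W^2)=w=\sqrt{t_1}Y_1$. The three terms of $\Psi$ are bounded as follows.

- The reflection principle gives $\mathbb P(\sigma>t_1+s)\le|w_1|/\sqrt s$. Thus $\mathbb E(\sigma-t_1)\le2|w_1|\sqrt{t_2}\le2V|Y_1|$.
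- Either $W^1_\sigma=0$ or $\sigma^2=d$. So $d(W^1_\sigma)^2/\sigma^2=(W^1_\sigma)^2$, which has mean $w_1^2+\mathbb E(\sigma-t_1)$.
- Later increments of $W^2$ are independent of $\sigma$. So $d'(W^2_\sigma)^2/\sigma^2$ has mean at most $d'(w_2^2/t_1^2+1/t_1)\le V(1+|Y_1|^2)$.

The conditional mean of $\Psi$ is thus at most $CV(1+|Y_1|^2)$. By (8) with $j=0$, or trivially if $n=0$, this case contributes at most $CV2^{-n}$. Hence $\mathbb E\Psi\le CV/\Lambda$. □

## C PROOFS FOR THE ALLOCATION RESULTS

Both bounds use a truncation. For a stopping time $\sigma\ge0$ and $\delta\in(0,1)$, let $\sigma'=1$ on $\{\sigma<\delta\}$, and $\sigma'=\min(\sigma,1/\delta)$ otherwise. Then

$$\begin{aligned}\mathbb E[\ell(\sigma')+\gamma\sigma']\le{}&\mathbb E[\ell(\sigma)+\gamma\sigma;\ \delta\le\sigma<1/\delta]\\&+(d+\gamma)\,\mathbb P(\sigma<\delta)+\frac\gamma\delta\,\mathbb P(\sigma\ge1/\delta)+2\delta d.\end{aligned} \tag{9}$$

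This follows from $\mathbb E[\ell(1)\mid\mathcal F_\delta]\le d+|Z_\delta|^2$, $\mathbb E|Z_\delta|^2\le\delta d$ and $\mathbb E\ell(1/\delta)=\delta d$.

### C.1 Lower bounds

*Proof of Proposition 4.1.* Let $\omega_x$ be the limiting proportions. Lemma A.1(a) and continuity of the limit paths give

$$T\,\mathrm{KL}(\widehat\pi_{x,N_x(T)}\|\pi_x^*)\Rightarrow|GS_{\omega_x}+Z_{\omega_x}|^2/\omega_x^2 .$$

The limit has mean $d_x/\omega_x$. Fatou's lemma and Cauchy–Schwarz finish the proof. □

**Lemma C.1.** *Fix one prompt with utility $r^0$, a ball around $r^0$, and $\gamma>0$. Give $r=r^0+\theta/\sqrt T$ the prior induced by $\theta\sim\Pi:=\mathcal N(0,(\delta^4\mathcal I)^{-1})$, conditioned on that ball. For all sufficiently small $\delta$ and all finite stopping times $N=N_T$, possibly using independent side information,*

$$\liminf_T\mathbb E\big[T\,\mathrm{KL}(\widehat\pi_N\|\pi^*(r))+\gamma N/T\big]\ge2(1-\delta)\sqrt{\gamma d^*}-3\delta d .$$

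*Here $\mathcal I$, $d$ and $d^*$ are evaluated at $r^0$.*

*Proof of Theorem 4.2.* Give the prompts independent priors of this form, on a product of balls inside $\mathcal U$. The final count $N_x$ is a stopping time for prompt $x$ when the other records and the scheduler's randomness are treated as side information. Put $\Omega=\sum_x\sqrt{f_xd_x^*}$ and apply Lemma C.1 with $\gamma_x=\Omega^2/f_x$. Multiply by $f_x$, sum, and use $\sum_x\mathbb EN_x\le T$:

$$\liminf_T T\,\mathbb E[\mathrm{Gap}]/\widetilde\tau+\Omega^2\ge2(1-\delta)\Omega^2-3\delta\sum_xf_xd_x .$$

The supremum over $\mathcal U$ dominates the prior average. Let $\delta\to0$. □

*Proof of Lemma C.1.* **Step 1: A limiting stopping time.** Put $N'=\min(N,\lceil T/\delta\rceil)$ and $\sigma_T=N'/T$. Pass to a subsequence attaining the limit inferior. By tightness we may assume that, under $r^0$, the processes of Lemma A.1(a) with $\nu=T$ converge jointly with $\sigma_T$ to $(S,Z,\sigma)$.

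Condition on the side information and the first $\lfloor Tt\rfloor$ updates. These determine $\sigma_T\wedge t$. The later increments have the same Brownian limit from each of the finitely many current states. In the limit, increments after $t$ are therefore independent of $\sigma\wedge t$ and the path up to $t$, taken jointly. So $(S,Z)$ is Brownian in the right-continuous filtration these variables generate, and $\sigma\le1/\delta$ is a stopping time of it. By Skorokhod's theorem, take the convergence to be almost sure, including that of the $o_p(1)$ term in Lemma A.1(b).

**Step 2: Change of measure.** Write $r_\theta=r^0+\theta/\sqrt T$. The expectation in the lemma is at least

$$\mathbb E_{r^0}\int_{r_\theta\in\text{ball}}\frac{L_{N'}(r_\theta)}{L_{N'}(r^0)}\Big[\gamma\sigma_T+T\,\mathrm{KL}(\widehat\pi_{N'}\|\pi^*(r_\theta))\,\mathbf 1\{N'<\lceil T/\delta\rceil\}\Big]\Pi(d\theta).$$

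The likelihood ratio tends to $\exp(\theta^\top S_\sigma-\frac\sigma2\theta^\top\mathcal I\theta)$. Since $\sigma$ is bounded, this density and $\Pi$ define a probability law $\mathbb Q$ for $\theta$ and the limit variables. By Girsanov's theorem, $Z$ is still Brownian under $\mathbb Q$, because its covariation with $S$ is zero.

Put $\alpha=\delta^4$. Under $\mathbb Q$, given the limit variables, $\theta$ is Gaussian with mean $\mathcal I^{-1}S_\sigma/(\sigma+\alpha)$ and covariance $\mathcal I^{-1}/(\sigma+\alpha)$. Define

$$\beta:=\lim_T\sqrt TH\big(\pi^*(r_\theta)-\pi^*(r^0)\big)=G\mathcal I\theta .$$

Its conditional mean is $\bar\beta=GS_\sigma/(\sigma+\alpha)$, and its conditional covariance has trace $e/(\sigma+\alpha)$. Also $\mathbb E_{\mathbb Q}|\bar\beta|^2\le\mathbb E_{\mathbb Q}|\beta|^2=e/\alpha$.

**Step 3: The limiting cost.** Apply Fatou's lemma to the outer expectation and then to the integral. Put $y_T=\sqrt TH(\widehat\pi_{N'}-\pi^*(r^0))$, which does not depend on $\theta$. We bound the conditional limiting cost in three cases.

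- If $\sigma=1/\delta$, it is at least $\gamma/\delta$.
- If $\sigma<\delta$, Pinsker's inequality bounds the KL term below by $c|y_T-\beta+o(1)|^2$, where $c>0$ depends only on $H$. Along any subsequence on which $y_T$ converges or tends to infinity, the cost is at least $ce/(\sigma+\alpha)\ge ce/(2\delta)$. This exceeds $d+\gamma$ for small $\delta$.
- If $\delta\le\sigma<1/\delta$, then $y_T\to y=(GS_\sigma+Z_\sigma)/\sigma$ and the KL term tends to $|y-\beta|^2$. Its conditional mean is
$$\frac e{\sigma+\alpha}+\Big|\frac{Z_\sigma+\alpha\bar\beta}\sigma\Big|^2\ \ge\ (1-\delta)\ell(\sigma)-\frac{\alpha^2|\bar\beta|^2}{\delta^3},$$
by the inequality $|z+z'|^2\ge(1-\delta)|z|^2-|z'|^2/\delta$.

The subtracted term has mean at most $\delta e$. Combining the cases with (9), the limit inferior is at least $(1-\delta)\mathbb E_{\mathbb Q}[\ell(\sigma')+\gamma\sigma']-3\delta d$. Apply (4). □

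### C.2 Analysis of residual stopping

Let $\sigma^\circ$ be the first $t_j$ with $g_j(Z_{t_j})\le\bar v_j(Z_{t_j})$. By backward induction it minimizes $\mathbb E[\ell(\sigma)+\gamma\sigma]$ among grid-valued stopping times. For $l\ge0$, let $\sigma^{(l)}$ be $\rho^{-l}$ times the result of applying this rule to the path $t\mapsto\rho^{l/2}Z_{\rho^{-l}t}$.

**Lemma C.2.** *(a) Fix $\varepsilon'>0$. If $\rho$ is close enough to 1 and then $D$ is large enough, $\mathbb E[\ell(\sigma^\circ)+\gamma\sigma^\circ]\le2(1+\varepsilon')\sqrt{\gamma d^*}$ for all $R$-bounded prompts and $\gamma\in[1/R,R]$.*

*(b) For $j<D$, the function $g_j-\bar v_j$ is continuous in $(z,e,A,\gamma)$ and is almost surely nonzero at $Z_{t_j}$.*

*(c) Almost surely, $\sigma^{(l)}\le\sigma^\circ$.*

*Proof.* (a) Take $\delta=\rho^{-D}\le e/(d+\gamma)$. Then $\ell(\sigma)\ge d+\gamma$ on $\{\sigma<\delta\}$, so by (9) truncation adds at most $2\delta d$ to any cost. Round $\sigma'$ up to a grid point $\sigma''\le\rho\sigma'$. Then

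$$\mathbb E[\ell(\sigma'')\mid\mathcal F_{\sigma'}]\le\ell(\sigma')+(\rho-1)d/\sigma'\le\big(1+(\rho-1)d/e\big)\ell(\sigma').$$

Now use (4) and compactness.

(b) Continuity follows by induction and dominated convergence, since $0\le v_j\le g_j$. Because $A\succ0$, $\bar v_j$ is a nondegenerate Gaussian convolution of a function of at most quadratic growth. It is therefore real-analytic. It differs from $g_j$ for large $z$, since $\bar v_j(z)\le|z|^2/t_{j+1}^2+O(1)$. Hence $\{g_j=\bar v_j\}$ is Lebesgue-null.

(c) Let $l\ge1$. By scaling, $\sigma^{(l)}$ is optimal for price $\gamma\rho^{2l}$ on the grid $\{\rho^{j-l}:|j|\le D\}$. The time $\sigma^{(l)}\wedge\sigma^\circ$ lies on that grid, and $\sigma^{(l)}\vee\sigma^\circ$ lies on the original one. Add the two resulting optimality inequalities. The losses cancel, leaving $\gamma(\rho^{2l}-1)\,\mathbb E(\sigma^{(l)}-\sigma^\circ)^+\le0$. □

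*Proof of Theorem 4.3.* Choose $\varepsilon'$, $\rho$ and $D$ as in Lemma C.2(a), with $\rho^4(1+2\varepsilon')^2\le1+\varepsilon/2$. Constants below depend only on $m,R,\rho,D$. Let $N_{x,i}$ be the count of prompt $x$ after epoch $i$, and put $\Delta_{x,i}=\mathrm{KL}(\widehat\pi_{x,N_{x,i}}\|\pi_x^*)$. These depend only on the record of $x$, so they are independent across prompts. Also

$$\rho^{i-D}\le N_{x,i}\le2\rho^{i+D}. \tag{10}$$

**Step 1: One prompt.** Let $n_{x,i}$ be the checkpoint at which the test passes in epoch $i$. For large $i$, $N_{x,i}=\max_{0\le l\le2D}n_{x,i-l}$, since older checkpoints are no larger than $n_{x,i}$.

Let $i\to\infty$ along any convergent sequence of $R$-bounded prompt parameters and prices. By Lemmas A.1(a,c) and C.2(b), the variables $\rho^{-i}n_{x,i-l}$ converge jointly in law to the $\sigma^{(l)}$. By Lemma C.2(c),

$$(\rho^{-i}N_{x,i},\ \rho^i\Delta_{x,i})\Rightarrow\big(\sigma^\circ,\ |GS_{\sigma^\circ}+Z_{\sigma^\circ}|^2/(\sigma^\circ)^2\big).$$

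The process $S$ is independent of $(Z,\sigma^\circ)$, so the second limit has mean $\mathbb E\ell(\sigma^\circ)$. Equation (10) and Lemma A.1(d) give uniform integrability. Hence

$$\rho^{-i}\mathbb EN_{x,i}\to\mathbb E\sigma^\circ,\qquad \rho^i\mathbb E\Delta_{x,i}\to\mathbb E\ell(\sigma^\circ). \tag{11}$$

This holds along every convergent sequence in a compact parameter set. The convergence is therefore uniform, and the limits are continuous and bounded away from zero.

**Step 2: Ends of epochs.** Put $\gamma_x=1/(Mf_x)$. For large $i$, (11) and Lemma C.2(a) give

$$\rho^i\mathbb E\Delta_{x,i}+\gamma_x\rho^{-i}\mathbb EN_{x,i}\le2(1+2\varepsilon')\sqrt{\gamma_xd_x^*}.$$

Multiplying by $f_x$ and summing yields

$$\frac{\rho^i\,\mathbb E[\mathrm{Gap}_{T_i}]}{\widetilde\tau}+\frac{\mathbb ET_i}{M\rho^i}\le\frac{2(1+2\varepsilon')}{\sqrt M}\sum_x\sqrt{f_xd_x^*}.$$

By AM–GM, $\mathbb E[T_i]\,\mathbb E[\mathrm{Gap}_{T_i}]\le(1+2\varepsilon')^2\Gamma^*$. This proves (i).

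**Step 3: Locating a deterministic horizon.** Choose $i$ with $\mathbb ET_i\le T<\mathbb ET_{i+1}$. By (10), $\rho^i\asymp T/M$, so $i$ is large when $M_0$ is. For $i-1\le l\le i+2$, (11) then gives

$$\sqrt\rho\le\mathbb ET_{l+1}/\mathbb ET_l\le\rho^2,\qquad \mathbb E\Delta_{x,l}\le\rho^2\,\mathbb E\Delta_{x,i}.$$

Independence gives $\operatorname{Var}T_l\le CM\rho^{2i}$. By Chebyshev's inequality, the event $\mathcal G=\{T_{i-1}\le T<T_{i+2}\}$ fails with probability at most $C/M$.

By (10), epoch $i-2D-\lceil\log_\rho2\rceil$ has ended by round $T$ on every path. So every count at round $T$ is at least $c\rho^i$. Let $\Delta_x^{\sup}=\sup_{n\ge c\rho^i}\mathrm{KL}(\widehat\pi_{x,n}\|\pi_x^*)$. By Lemma A.1(d), its second moment is at most $C\rho^{-2i}$, as are those of the $\Delta_{x,l}$ above. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $CM^{-1/2}\rho^{-i}$ to the expected gap.

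**Step 4: An interrupted epoch.** On $\mathcal G$, round $T+1$ goes to some prompt $y$ in an epoch $l\in\{i,i+1,i+2\}$. Thus

$$\mathrm{Gap}_T/\widetilde\tau\le\sum_{x<y}f_x\Delta_{x,l}+\sum_{x>y}f_x\Delta_{x,l-1}+\max_xf_x\Delta_x^{\sup}.$$

Replacing each summand by its mean bounds the two sums together by $\rho^2\sum_xf_x\mathbb E\Delta_{x,i}$. Since $f_x\le R/M$, Doob's inequality bounds the expected replacement error, maximized over $y$ and $l$, by $CM^{-1/2}\rho^{-i}$. The last term has mean at most

$$\Big(\sum_xf_x^2\,\mathbb E(\Delta_x^{\sup})^2\Big)^{1/2}\le CM^{-1/2}\rho^{-i}.$$

Using $T\le\rho^2\mathbb ET_i$, we conclude that

$$T\,\mathbb E[\mathrm{Gap}_T]\le\rho^4\,\mathbb E[T_i]\,\mathbb E[\mathrm{Gap}_{T_i}]+C\sqrt M\le(1+\varepsilon/2)\Gamma^*+C\sqrt M .$$

Finally, $d_x^*\ge e_x\ge c$ and $f_x\ge1/(RM)$ give $\Gamma^*\ge cM$. Taking $M_0$ large proves (ii). □
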